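\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cR{\mathcal{R}}
\def\Var{\operatorname{Var}}

\begin{document}
\title{Demixing Sparse Signals at the Optimal Rate\\ for Every Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of two $s$-sparse vectors $w,z\in\R^n$ from Gaussian measurements of $\Phi w+\Psi z$ that have passed through an unknown link function. Soltani and Hegde showed that $\mathcal O(\kappa^{-2}s\log(n/s))$ measurements give error $\kappa$, down to a floor set by the coherence of the bases $\Phi$ and $\Psi$. Other methods avoid the floor, and the factor $\kappa^{-2}$ has been improved for particular links such as the sign function.

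We find the correct factor for each link, with no monotonicity or continuity assumption. To a link we attach an explicit \emph{profile} $J(\rho)\in[0,1]$, and we write $J_*(\kappa)$ for its infimum over $\kappa\le\rho\le1/8$. Stable demixing to accuracy $\kappa$ requires order $s\log(n/s)/J_*(\kappa)$ measurements, even if the link is known and computation is unlimited. One algorithm, which is not told the link, attains this bound for every square-integrable link with a nonzero linear part, up to an additive term that does not depend on $n$ or $s$. It uses $\mathcal O(\log(1/\kappa))$ products with the measurement matrix. The factor $1/J_*(\kappa)$ is always $\mathcal O(\kappa^{-2})$, is $o(\kappa^{-2})$ for every noiseless link, and can be of order $\kappa^{-\alpha}$ for any $\alpha\in(0,2]$.
\end{abstract}

\section{Introduction}

\subsection{Setup}

Many signals are the sum of two parts, each of which is simple in its own basis. Let $\Phi$ and $\Psi$ be orthonormal bases of $\R^n$, and let
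\[
x=\Phi w+\Psi z,
\]
where $w$ and $z$ have at most $s$ nonzero entries each. \emph{Demixing} is the task of finding $w$ and $z$. Here the available data are
\begin{equation}\label{model0}
y_i=g(\langle a_i,x\rangle,e_i),\qquad i=1,\dots,m.
\end{equation}
The $a_i$ are the rows of a standard Gaussian matrix $A$, the $e_i$ are i.i.d.\ noise variables, and $g$ is real-valued and measurable. By the \emph{link} we mean $g$ together with the law of the noise. Noiseless observations and additive noise are special cases. The length of $x$ can be absorbed into $g$, so we take $\|x\|_2=1$.

Put $d=s\log(en/s)$. For $Z\sim\mathcal N(0,1)$ and $y=g(Z,e)$, put
\[
\mu=\E(yZ),\qquad \eta^2=\E y^2,\qquad \sigma^2=\Var(yZ),\qquad \Lambda=\eta^2/\mu^2 .
\]
The main theorem of Soltani and Hegde \cite[Theorem 4.2]{SH} treats noiseless links that are odd, nondecreasing and sub-multiplicative. For bases with incoherence parameter $\varepsilon$, their algorithm \textsc{OneShot} does not use $g$ and satisfies
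\begin{equation}\label{SHbound}
\E\|\widehat w-\mu w\|_2\le C\,\frac{\sigma+\eta\sqrt d}{\sqrt m}+8\mu\varepsilon ,
\end{equation}
and likewise for $z$. Thus about $\Lambda d/\kappa^2$ samples give relative error $\kappa$, as long as $\kappa\gtrsim\varepsilon$.

This bound uses the linear part of the link and treats the rest as noise. That can be wasteful: for the sign function, the true dependence on $\kappa$ is about $1/\kappa$ \cite{MM}. We ask what the true dependence is for an arbitrary link, and whether a fast algorithm can reach it without knowing the link.

\subsection{Our Contributions}

Suppose that the input $Z$ of the link is already known up to an uncertainty $\rho$. That is, write
\begin{equation}\label{scale}
Z=\sqrt{1-\rho^2}\,U+\rho W,\qquad y=g(Z,e),
\end{equation}
where $U,W$ are standard normal and $U,W,e$ are independent. We call this the law of $(y,U,W)$ \emph{at scale $\rho$}. The \emph{profile} of the link is the fraction of the remaining variance that $y$ explains:
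\begin{equation}\label{profile}
J(\rho)=\E\big(\E[W\mid y,U]\big)^2,\qquad J_*(\kappa)=\inf_{\kappa\le\rho\le1/8}J(\rho).
\end{equation}
Our results hold for every link with $\mu\ne0$ and $\eta<\infty$, and for all $\varepsilon<1/2$. At $\varepsilon=1/2$ the components need not be identifiable.

\begin{enumerate}
\item \textbf{Unknown $g$.} An algorithm that we call \textsc{Zoom} reaches error $\kappa$ from $\mathcal O(d/J_*(\kappa))+m_0$ samples, where $m_0$ does not depend on $n$ or $s$ (Theorem~\ref{thm:main}). It is \emph{stable}: if Gaussian noise of size $\omega$ enters before the link, the error is at most $\max(\kappa,\omega)$.

\item \textbf{Known $g$.} If the link is given, $\mathcal O((d+\log m)/J_*(\kappa))$ samples suffice (Theorem~\ref{thm:known}).

\item \textbf{Optimality for each link.} Every stable estimator needs $d/(60J_*(\kappa))$ samples, even if it knows the link. When $J(\rho)\asymp\rho^\alpha$ with $\alpha>0$, this order is necessary even without stability (Theorem~\ref{thm:lower}).
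\end{enumerate}

Table~\ref{tab} compares these bounds with earlier ones. The term $m_0$ pays for learning the link, and we bound it explicitly for two large classes of links. We do not claim that it is optimal. For an unknown link, our upper and lower bounds therefore match in the high-dimensional regime, where $d$ is large in terms of the link and $\kappa$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{\emph{Samples for error $\kappa$, with $d=s\log(en/s)$. Constants may depend on $\Lambda$ and $\varepsilon$. The second and third rows were not stated for demixing.}}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Method & Link & Sample complexity\\ \hline
\textsc{OneShot} \cite{SH} & unknown & $d/\kappa^2$, for $\kappa\gtrsim\varepsilon$\\ \hline
Lasso, projected gradient \cite{PV,OS} & unknown & $d/\kappa^2$\\ \hline
Thresholding methods \cite{MM,CY} & sign, known quantizers & $s/\kappa$, up to logarithms\\ \hline
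\textsc{Zoom} & any, unknown & $d/J_*(\kappa)+m_0$\\ \hline
\textsc{Zoom} & any, known & $(d+\log m)/J_*(\kappa)$\\ \hline
Lower bound for stable recovery & any, known & $d/J_*(\kappa)$\\ \hline
\end{tabular}
\end{table}

\subsection{Techniques}

The algorithm rests on an exact reduction of the problem to itself. Let $u$ be a unit vector within distance $r$ of $x$. We rotate $\langle a_i,u\rangle$ together with an artificial Gaussian variable, obtaining independent variables $U_i$ and $V_i$. We append $U_i$ to the label $y_i$, and put $V_i$ in place of the $u$-coordinate of $a_i$. The result is again a Gaussian single-index model, in which the error of $u$ is magnified by $1/r$. Solving it to constant accuracy halves the error. The weights needed to solve it can be learned by regressing the observed $V_i$ on $(y_i,U_i)$, and the size of the fit certifies the step.

All steps use the same samples, because we round the iterate to one of $e^{\mathcal O(d)}$ candidates near the truth. This requires exponential tail bounds for a link with no regularity. We obtain them from a rising-sun argument, which shows that bounded weights with light tails capture a constant fraction of $J(\rho)$. The lower bounds combine Fano's inequality with the Gaussian logarithmic Sobolev inequality.

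\subsection{Organization}

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} states the algorithm and the theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:con} lists open questions. We report no experiments.

\section{Applications and Related Work}\label{sec:rel}

Demixing is used to separate cartoon from texture, and point sources from background \cite{MCA}. Links model quantization, saturation and other distortions in a sensor. These are often discontinuous, and are seldom calibrated exactly.

\textsc{OneShot} builds on the estimator of Plan, Vershynin and Yudovina \cite{PVY}. The generalized Lasso \cite{PV} and projected gradient descent \cite{OS} replace $\eta^2$ by the residual variance $\eta^2-\mu^2$. For demixing with an unknown monotone link, Takbiri \cite{Tak} obtains error of order $\sqrt{s\log n\log m/m}$ with no floor, when the mutual coherence is a small multiple of $1/s$. Abdalla, Balan and Chen \cite{ABC} study guarantees that are uniform over signals. Sliced inverse regression \cite{Li} learns a transformation of $y$. Its sparse minimax theory \cite{LLHL} gives $d/(J(1)\kappa^2)$ samples over a regular class of links, and Pananjady and Foster \cite{PF} use inverse regression to gain accuracy at low noise for monotone links.

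Rates better than $\kappa^{-2}$ are known for particular links. Examples are the sign function \cite{MM}, known quantizers \cite{CY}, and logistic and related binary models at low temperature \cite{HM,MM2}. In one-parameter problems, such rates at jumps and cusps are classical \cite{IH}. We know of no earlier result that determines the sample complexity for each link, or that attains it without knowing the link.

Several of our ingredients have precedents. Up to normalization, $J$ is the function that drives the state evolution of generalized approximate message passing \cite{Ran,BKMMZ}. That theory is asymptotic, with a known link, a product prior and $m\propto n$. The profile is also a smoothed Fisher information, as used for location estimation in \cite{GLPV}, and $J(1)>0$ means generative exponent one in the sense of \cite{DPLB}. Shrinking a bandwidth along the current direction is the structure-adaptive method of \cite{HJS}. Gaussian localization is used for halfspaces in \cite{DKS}, and noise injection for monotone links in \cite{ZWDD}. Our regression step is Donoho's dyadic CART \cite{Don}. Our linear demixing step is alternating thresholding as in \cite{MCA}, analyzed with a convex-hull argument in the spirit of \cite{CZ}.

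\section{Preliminaries}\label{sec:prelim}

Write $\Gamma=[\Phi\ \Psi]$, and let $t^*=[w;z]$ be the true coefficients. A stacked vector $t=[t_1;t_2]$ is \emph{sparse} if both halves are $s$-sparse, and we measure errors by $\|t\|=\|t_1\|_2+\|t_2\|_2$. For $v\in\R^n$, let $\|v\|_{[s]}$ be the $\ell_2$-norm of its $s$ largest entries in magnitude, and let
\[
\|v\|_*=\max\big(\|\Phi^Tv\|_{[s]},\|\Psi^Tv\|_{[s]}\big)\le\|v\|_2 .
\]
We write $P_S$ for the orthogonal projection onto a subspace $S$, and $\varphi$ for the standard normal density.

\begin{definition}(Incoherence \cite{SH}.)
The bases are $\varepsilon$-incoherent if $|\langle\Phi u,\Psi v\rangle|\le\varepsilon$ for all $s$-sparse unit vectors $u,v$.
\end{definition}

We assume $\varepsilon<1/2$. Then $1=\|x\|_2^2\ge\|w\|_2^2+\|z\|_2^2-\|w\|_2\|z\|_2\ge\|t^*\|^2/4$, so $\|t^*\|\le2$. The paper \cite{SH} allows $\varepsilon\le0.65$, but for $\varepsilon\ge1/2$ the zero estimator already satisfies \eqref{SHbound}. Moreover, the threshold $1/2$ cannot be raised, by the comb example of \cite{DS89}. Let $s$ be a power of two, $n=4s^2$, $\Phi=I$, and $\Psi$ the Walsh--Hadamard basis. These bases are $\frac12$-incoherent. The indicator of a subgroup of order $2s$ is $2s$-sparse in both, and splitting its two expansions in half gives a signal with two different sparse decompositions.

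To discuss stability, we extend \eqref{model0} by a \emph{jitter} $\omega\in[0,1/2]$:
\begin{equation}\label{model}
y_i=g(Z_i,e_i),\qquad Z_i=\sqrt{1-\omega^2}\,\langle a_i,x\rangle+\omega\zeta_i ,
\end{equation}
where the $\zeta_i$ are unobserved independent standard normals. The algorithm is not told $\omega$. We assume $\eta<\infty$ and $\mu>0$; for $\mu<0$, reverse the sign of $x$ and of the first argument of $g$. Put
\[
\delta_m=\P\Big\{\sum_{i\le m}y_iZ_i\le\tfrac1{20}\sqrt{m/\Lambda}\,\Big(\sum_{i\le m}y_i^2\Big)^{1/2}\Big\}.
\]
This number depends only on the link and $m$. It tends to zero by the law of large numbers. The Markov and Chebyshev inequalities also give $\delta_m\le0.01+4\sigma^2/(m\mu^2)$.

\begin{definition}(Slab partitions.)
A slab partition $\cR$ of the $(y,U)$-plane cuts the $U$-axis into finitely many intervals, and then cuts each resulting slab along finitely many intervals of the $y$-axis. With $|\cR|$ the number of cells and expectations taken at scale $\rho$, put
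\[
J_\cR(\rho)=\sum_{R\in\cR}\frac{\big(\E[W\mathbf 1_R(y,U)]\big)^2}{\E[\cosh(W)\mathbf 1_R(y,U)]},\qquad \text{where }0/0=0 .
\]
\end{definition}

The letters $C,C_1,C_2$ denote constants that depend only on $\varepsilon$. Constants with subscript $g$ may also depend on the link. None has been optimized.

\section{Algorithms and Theoretical Results}\label{sec:alg}

The algorithm takes a confidence parameter $D\ge d$ and a stopping scale $\kappa_0\ge2^{-m}$. All upper bounds below concern an arbitrary accuracy $\kappa\in[\kappa_0,1/8]$ and a fixed signal. Set
\[
\ell=\lceil\log_2m\rceil,\qquad \Delta=D+\ell,\qquad \beta=\frac{16}{1-2\varepsilon},\qquad \lambda=(336\beta)^2 .
\]
Let $\mathcal S_b$ be soft thresholding at level $b$, and let $\mathcal P_s$ keep the $s$ largest entries in magnitude. Let $\mathcal Q_r$ round each entry to a nearest multiple of $r/(12\sqrt s)$. Rounding keeps a sparse $t$ sparse, and $\|\mathcal Q_rt-t\|\le r/12$.

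Each pass selects a subspace from a \emph{model list}. This is a finite list of subspaces $S\subseteq\R^m$, determined by $r$ and the pairs $(y_i,U_i)$, with costs $k_S$ such that
\begin{equation}\label{kraft}
k_S\ge\dim S,\qquad \sum_Se^{-3k_S}\le1 .
\end{equation}

\begin{algorithm}[h]
\caption{\textsc{Separate}$(v,\nu)$}
\begin{algorithmic}
\STATE $\widehat w,\widehat z\leftarrow0$;\quad $R\leftarrow2(\|v\|_*+\nu)$
\WHILE{$R>4\nu/(1-2\varepsilon)$}
\STATE $b\leftarrow\nu+\varepsilon R$
\STATE $(\widehat w,\widehat z)\leftarrow\big(\mathcal S_{b/\sqrt s}(\Phi^T(v-\Psi\widehat z)),\ \mathcal S_{b/\sqrt s}(\Psi^T(v-\Phi\widehat w))\big)$;\quad $R\leftarrow2b$
\ENDWHILE
\STATE \textbf{Return:} $[\mathcal P_s\widehat w;\mathcal P_s\widehat z]$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textsc{Zoom}}
\begin{algorithmic}
\STATE \textbf{Inputs:} $A,y,\Phi,\Psi,s,\varepsilon,D,\kappa_0$. (On any division by zero, return $0$.)
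\STATE $\tilde t\leftarrow\textsc{Separate}(A^Ty/\|y\|_2,\,5\sqrt D)$;\quad $\widehat H\leftarrow\|\Gamma\tilde t\|_2$ \hfill\{linear estimate\}
\STATE $r\leftarrow\min\{2^k:k\in\mathbb Z,\ 2^k\ge60\beta\sqrt D/\widehat H\}$;\quad $t\leftarrow\mathcal Q_r(\tilde t/\widehat H)$;\quad draw $\xi\sim\mathcal N(0,I_m)$
\WHILE{$\kappa_0\le r\le1/16$}
\STATE $u\leftarrow\Gamma t/\|\Gamma t\|_2$;\quad $U\leftarrow\sqrt{1-r^2}\,Au+r\xi$;\quad $V\leftarrow rAu-\sqrt{1-r^2}\,\xi$ \hfill\{rotate\}
\STATE $S\leftarrow$ a maximizer of $\|P_SV\|_2^2-\lambda k_S$ over the model list;\quad $p\leftarrow P_SV$ \hfill\{learn weights\}
\STATE \textbf{if} $\|p\|_2^2<\lambda(k_S+\Delta)$ \textbf{then} leave the loop \hfill\{test\}
\STATE $\bar x\leftarrow u+r(I-uu^T)A^Tp/\|p\|_2^2$ \hfill\{proxy\}
\STATE $t\leftarrow\mathcal Q_{r/2}\big(\textsc{Separate}(\bar x,\,r/(12\beta))\big)$;\quad $r\leftarrow r/2$
\ENDWHILE
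\STATE \textbf{Return:} $\widehat t\leftarrow t$
\end{algorithmic}
\end{algorithm}

\subsection{When the link function is unknown}

Replace the $y_i$ and the $U_i$ by their ranks, breaking ties by index. The samples become points of $\{0,\dots,2^\ell-1\}^2$. A \emph{dyadic partition} of this square is obtained by repeatedly halving a cell in one of the two coordinates. Each such partition contributes to the list the space of vectors that are constant on its cells, with cost equal to the number of cells. There are at most $8^{k-1}$ partitions with $k$ cells, so \eqref{kraft} holds.

The maximizer is found by dynamic programming: the best value for a dyadic rectangle is the best of leaving it whole and of its two halvings. At most $m(\ell+1)^2$ dyadic rectangles are nonempty, so this takes $\mathcal O(m\log^3m)$ operations. A pass also uses one product with $A$, one with $A^T$, and a logarithmic number of basis transforms. There are at most $\log_2(1/\kappa_0)$ passes.

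\begin{theorem}(Main theorem.)\label{thm:main}
For every link with $\mu>0$ and $\eta<\infty$, there is a number $m_0$, depending only on the link, $\kappa$ and $\varepsilon$, with the following property. If
\[
m\ge C\Big(\frac1{J_*(\kappa)}+\Lambda\log(e\Lambda)\Big)D+m_0,
\]
then with probability at least $1-2e^{-D}-\delta_m$ the output of \textsc{Zoom} satisfies
\[
\|\widehat w-w\|_2+\|\widehat z-z\|_2\le\max(\kappa,\omega).
\]
\end{theorem}

We deduce this from a statement in which every term is explicit.

\begin{theorem}(Finite-sample form.)\label{thm:oracle}
Let $\rho_m=C_1\sqrt{\Lambda D/m}$, and suppose that $\rho_m\le1/8$. With probability at least $1-2e^{-D}-\delta_m$:
\begin{enumerate}
\item[(a)] $\|\widehat t-t^*\|\le\rho_m$;
\item[(b)] $\|\widehat t-t^*\|\le\max(\kappa,\omega)$, provided that for each $\rho\in[\kappa,\rho_m]$ some slab partition satisfies
\begin{equation}\label{cond}
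m\,J_\cR(\rho)\ge C_2\big(D+|\cR|\log^2m\big).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is the rate of \eqref{SHbound} without the floor, and it involves no $m_0$. The next three corollaries show what the zooming steps add.

\begin{corollary}(Comparison with the linear rate.)\label{cor:compare}
Every link satisfies $1/J_*(\kappa)\le1+(\Lambda-1)/\kappa^2$. Every noiseless link satisfies $1/J_*(\kappa)=o(\kappa^{-2})$ as $\kappa\to0$.
\end{corollary}

\begin{corollary}(Links with a jump.)\label{cor:jump}
Suppose that, for some level $y_0$, the function $\pi(\theta)=\P\{g(\theta,e)\le y_0\}$ has distinct one-sided limits at some point. Then the conclusion of Theorem~\ref{thm:main} holds for $m\ge C_g(D+\log^2m)/\kappa$.
\end{corollary}

This covers every nonconstant monotone noiseless link. For all links in the theorem of \cite{SH}, the error thus falls from order $\sqrt{d/m}+\varepsilon$ to order $(d+\log^2m)/m$. It also covers $y=g(Z)+e$ whenever $g$ has one jump, however irregular $g$ is elsewhere.

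\begin{corollary}(Rough links in noise.)\label{cor:rough}
Let $y=g(Z)+e$, with $g$ bounded and $e\sim\mathcal N(0,\tau^2)$, $\tau>0$. Suppose that $\E\Var(g(Z)\mid U)\asymp\rho^\alpha$ as $\rho\to0$, where $0<\alpha\le2$. Then the conclusion of Theorem~\ref{thm:main} holds for
\[
m\ge C_g\,\kappa^{-\alpha}\big(D+\kappa^{-1}\log^3m\big).
\]
In the setting of Theorem~\ref{thm:lower}(b), every estimator needs $m\ge c_g\,\kappa^{-\alpha}d$.
\end{corollary}

For example, Lipschitz links have $\alpha=2$. The cusp $\operatorname{sign}(\theta)\min(|\theta|,1)^b$ has $\alpha=1+2b$ for $0\le b<1/2$. The chirp $\operatorname{sign}(\theta)(2+\sin|\theta|^{-b})$ has $\alpha=1/(1+b)$ for $b>0$. The main contributions come from $|U|\asymp\rho$ for the cusp and from $|U|\asymp\rho^{1/(1+b)}$ for the chirp.

\subsection{When the link function is known}

At scale $\rho$, define
\begin{equation}\label{chi}
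\chi_\rho(y,U)=\frac{\E[W\mid y,U]}{\E[\cosh W\mid y,U]}\in[-1,1].
\end{equation}
Assume that these functions can be evaluated. As the model list, take the $m$ lines spanned by the vectors $(\chi_{\rho_k}(y_i,U_i))_{i\le m}$, where $\rho_k=r(1+k/m)$ and $0\le k<m$. Give each line the cost $\ell$.

\begin{theorem}(Known link.)\label{thm:known}
With this list, the conclusion of Theorem~\ref{thm:main} holds whenever
\[
m\ge C\Big(\frac{D+\log m}{J_*(\kappa)}+\Lambda\log(e\Lambda)\,D\Big).
\]
\end{theorem}

The known-link algorithm \textsc{DHT} of \cite{SH} needs $g'$ to lie between two constants of the same sign, and Theorem~\ref{thm:known} has no such condition. On the other hand, \textsc{DHT} allows non-Gaussian rows and also estimates $\|x\|_2$, so neither result contains the other.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $s\ge2$, $n\ge16s$ and $0<\kappa\le1/8$, and fix any bases and any link. Suppose that an estimator, which may know the link and $\omega$, has $\|\widehat t-t^*\|\le\kappa$ with probability at least $0.9$ for every sparse $t^*$ with $\|\Gamma t^*\|_2=1$. Then
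\[
\text{(a)}\quad m\ge\frac{d}{60\,J(\kappa)}\ \text{ if }\omega=\kappa;
\qquad\qquad
\text{(b)}\quad m\ge\frac{d}{60\sum_{k\ge0}J(2^{-k}\kappa)}\ \text{ if }\omega=0 .
\]
\end{theorem}

Call an estimator \emph{stable to accuracy $\kappa$} if, for each $\omega\in[0,1/8]$ and each signal, its error is at most $\max(\kappa,\omega)$ with probability at least $0.9$. Applying (a) at every $\omega\in[\kappa,1/8]$ shows that stability requires $m\ge d/(60J_*(\kappa))$. Since $J\le1$, Theorem~\ref{thm:main} with $D=d$ matches this. Hence, for every link, every $\kappa$ and all sufficiently large $d$, the sample complexity of stable demixing is
\[
\Theta\Big(\frac{s\log(en/s)}{J_*(\kappa)}\Big),
\]
whether or not the link is known. The constants depend only on $\varepsilon$ and $\Lambda$. They depend only on $\varepsilon$ once $1/J_*(\kappa)\ge\Lambda\log(e\Lambda)$.

\section{Proofs}\label{sec:proofs}

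\subsection{Analysis of \textsc{Separate}}

\begin{lemma}\label{lem:sep}
If $t$ is sparse and $\|v-\Gamma t\|_*\le\nu$, then $\|\textsc{Separate}(v,\nu)-t\|\le\beta\nu$. The loop runs at most $C\log(2+\|v\|_*/\nu)$ times.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex hull of the $s$-sparse vectors of $\ell_2$-norm at most one. It is closed under changing signs and decreasing magnitudes of entries. We first show that
\begin{equation}\label{soft}
v_0\text{ is $s$-sparse and }\|h\|_{[s]}\le b\quad\Longrightarrow\quad \mathcal S_{b/\sqrt s}(v_0+h)-v_0\in2b\,\mathcal C .
\end{equation}
Let $b'=b/\sqrt s$, and let $I\supseteq\operatorname{supp}v_0$ have size $s$. Entrywise, the error is at most $b'\mathbf 1_I+f$, where $f=|h|\mathbf 1_I+(|h|-b')_+\mathbf 1_{I^c}$. Clearly $b'\mathbf 1_I\in b\,\mathcal C$.

Let $T$ index the $s$ largest entries of $|h|$. Outside $T$ we have $|h_j|\le b'$, so $f$ is supported on $I\cup T$. Match each $j\in I\setminus T$ with a distinct $i\in T\setminus I$. Since $|h_j|\le\min(b',|h_i|)$, we get $f_i+f_j\le|h_i|$. Move the mass $f_i+f_j$ of each pair to $i$ or to $j$ at random, with probabilities proportional to $f_i$ and $f_j$. The resulting vector has mean $f$, is $s$-sparse, and has norm at most $\|h_T\|_2\le b$. So $f\in b\,\mathcal C$, which proves \eqref{soft}.

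Write $t=[t_1;t_2]$. We claim that $\widehat w-t_1$ and $\widehat z-t_2$ always lie in $R\,\mathcal C$. Initially this follows from $\|t_1\|_2\le\|v\|_*+\nu+\varepsilon\|t_2\|_2$ and the symmetric inequality. If the claim holds before an iteration, then
\[
\|\Phi^T(v-\Psi\widehat z)-t_1\|_{[s]}\le\nu+\|\Phi^T\Psi(t_2-\widehat z)\|_{[s]}\le\nu+\varepsilon R=b,
\]
and likewise for the other half. So \eqref{soft} gives the claim afterwards. The map $R\mapsto2\nu+2\varepsilon R$ contracts geometrically to $2\nu/(1-2\varepsilon)$, which bounds the number of iterations. Finally, $\mathcal P_s$ at most doubles each $\ell_2$ error, so the total error is at most $4R\le\beta\nu$.
\end{proof}

\subsection{Analysis of \textsc{Zoom}}

We use the following Gaussian bound. If $G$ has i.i.d.\ $\mathcal N(0,\Sigma)$ rows with $\Sigma\preceq I$, then for fixed subspaces $S,E$ and $b>0$,
\begin{equation}\label{gauss}
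\P\big\{\|P_SGP_E\|_{\rm op}>\sqrt{\dim S}+\sqrt{\dim E}+\sqrt{2b}\big\}\le e^{-b}.
\end{equation}
For $\Sigma=I$ this is \cite[Theorem II.13]{DS01}. The general case follows because $\Sigma^{1/2}$ maps the unit ball of $E$ into the unit ball of a subspace of no larger dimension.

\begin{lemma}(One pass.)\label{lem:pass}
Fix $r\le1/16$ and a nonrandom unit vector $u$ with $\|u-x\|_2\le r$. Put $c=\langle u,x\rangle$, define $\rho>0$ by $1-\rho^2=(1-\omega^2)(1-r^2)c^2$, and let $W_i=(Z_i-\sqrt{1-\rho^2}\,U_i)/\rho$. Then the triples $(y_i,U_i,W_i)$ are i.i.d.\ with the law at scale $\rho$. With probability at least $1-3e^{-11\Delta}$, the following hold.
\begin{enumerate}
\item[(i)] If the test is passed, then $\|\bar x-x/c\|_*\le r/(12\beta)$.
\item[(ii)] If $\omega\le r$, then $r\le\rho\le\sqrt3\,r$, and the test is passed whenever some listed $S$ has $\|P_SW\|_2^2\ge16\lambda(k_S+\Delta)$.
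\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=cu+x_\perp$, so that $\|x_\perp\|_2\le r$ and $c\ge1-r^2/2$. Let $B=A(I-uu^T)+Vu^T$, with rows $b_i$. The map $(a_i,\xi_i)\mapsto(b_i,U_i)$ is orthogonal, so $(b_i,U_i)$ is standard Gaussian. Since $\langle a_i,u\rangle=\sqrt{1-r^2}\,U_i+rV_i$,
\[
Z_i=\sqrt{1-\rho^2}\,U_i+\sqrt{1-\omega^2}\,\langle b_i,cru+x_\perp\rangle+\omega\zeta_i .
\]
Thus $W_i$ is standard normal and independent of $U_i$, which gives the first claim.

Let
\[
q=\E(W_ib_i)=\frac{\sqrt{1-\omega^2}}{\rho}(cru+x_\perp),\qquad q_0=\langle q,u\rangle,\qquad G=B-Wq^T .
\]
The rows of $G$ are $\mathcal N(0,I-qq^T)$ and are uncorrelated with $(U,W)$. Hence $G$ is independent of $(y,U,W)$, and therefore of the model list. Condition on $(y,U,W)$. Apply \eqref{gauss} with $b=3k_S+12\Delta$ to every listed $S$ and to every $E$ spanned by $s$ columns of $\Phi$, by $s$ columns of $\Psi$, or by $u$. There are at most $3e^d$ such $E$. By \eqref{kraft}, with probability at least $1-3e^{-11\Delta}$,
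\begin{equation}\label{noise}
\max\big(\|G^Tp\|_*,|\langle p,Gu\rangle|\big)\le7\sqrt{k_S+\Delta}\,\|p\|_2\qquad\text{for all listed $S$ and all $p\in S$.}
\end{equation}

For (i), note that $V=Bu=q_0W+Gu$ and $\langle p,V\rangle=\|p\|_2^2$. So $q_0\langle p,W\rangle=\|p\|_2^2-\langle p,Gu\rangle$. Also $(I-uu^T)A^T=(I-uu^T)B^T$ and $(I-uu^T)q=q_0x_\perp/(cr)$. Substituting these into the definition of $\bar x$ gives
\[
\bar x-\frac xc=r\,\frac{G^Tp}{\|p\|_2^2}-\frac{\langle p,Gu\rangle}{\|p\|_2^2}\Big(\frac{x_\perp}c+ru\Big).
\]
If the test is passed, \eqref{noise} bounds the $\|\cdot\|_*$-norm of this vector by $(7/\sqrt\lambda)(2r+r/c)\le28r/\sqrt\lambda=r/(12\beta)$.

For (ii), we have $r^2\le\rho^2\le\omega^2+r^2+\|x_\perp\|_2^2\le3r^2$, and so $q_0\ge1/2$. For the given $S$, \eqref{noise} yields
\[
\|P_SV\|_2\ge\tfrac12\|P_SW\|_2-7\sqrt{k_S+\Delta}\ge\sqrt{\lambda(k_S+\Delta)} .
\]
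The maximum of $\|P_SV\|_2^2-\lambda k_S$ is therefore at least $\lambda\Delta$, and the test is passed.
\end{proof}

Call a function $\chi(y,U)$ with values in $[-1,1]$ a \emph{witness of strength $j$} at scale $\rho$ if $\E(\chi W)=\E(\chi^2\cosh W)=j$. A slab partition gives a witness of strength $J_\cR(\rho)$, equal to $\E[W\mathbf 1_R]/\E[\cosh(W)\mathbf 1_R]$ on each cell $R$.

\begin{lemma}\label{lem:witness}
Let $\chi$ be a witness of strength $j$, and let $X=\chi W/4-\chi^2/32$. Then $\E e^{-X}\le1-j/8$. For $m$ i.i.d.\ samples, with probability at least $1-e^{-mj/16}$, every subspace $S$ containing $(\chi(y_i,U_i))_{i\le m}$ has $\|P_SW\|_2^2\ge mj/8$.
\end{lemma}

\begin{proof}
We have $\E X\ge7j/32$. With $b=|W|+1/8$ we have $|X|\le|\chi|b/4$. Since $b^2\le e^{3b/4}$,
\[
e^{-X}-1+X\le\tfrac12X^2e^{|X|}\le\tfrac1{32}\chi^2b^2e^{b/4}\le\tfrac1{32}\chi^2e^{b}\le\tfrac3{32}\chi^2\cosh W .
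\]
This gives the first claim. By Markov's inequality, $\sum_iX_i\ge mj/16$ with probability at least $1-e^{-mj/16}$. Finally, $\|P_SW\|_2^2\ge2\langle W,v\rangle-\|v\|_2^2$ for all $v\in S$. For $v_i=\chi(y_i,U_i)/4$, the right side is $2\sum_iX_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Take $C_1=12000\beta$. Let $\mathcal T_r$ be the nonrandom set of sparse vectors $t$ in the range of $\mathcal Q_r$ with $\|t-t^*\|\le r/2$. We show that $t\in\mathcal T_r$ throughout the run.

\emph{Initialization.} Write $A=\sqrt{1-\omega^2}\,Zx^T+G_0$. The rows of $G_0$ are Gaussian with covariance at most $I$, and $G_0$ is independent of $(y,Z)$. Put $H=\sqrt{1-\omega^2}\,\langle y,Z\rangle/\|y\|_2$. Apply \eqref{gauss} to the line through $y$ and the at most $2e^d$ spans of $s$ columns of one basis, with $b=3D$. With probability at least $1-e^{-D}-\delta_m$,
\[
\big\|A^Ty/\|y\|_2-Hx\big\|_*\le5\sqrt D\qquad\text{and}\qquad H\ge\tfrac1{24}\sqrt{m/\Lambda}.
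\]
By Lemma~\ref{lem:sep}, both $\|\tilde t-Ht^*\|$ and $|\widehat H-H|$ are at most $5\beta\sqrt D\le H\rho_m/100$. So the initial $r$ is at most $120\beta\sqrt D/\widehat H\le\rho_m/2$. Since $\|t^*\|\le2$, we also have $\|\tilde t/\widehat H-t^*\|\le15\beta\sqrt D/\widehat H\le r/4$. After rounding, $t\in\mathcal T_r$.

\emph{Counting candidates.} A ball of radius $6\sqrt s$ in $\R^s$ contains at most $(6.5\sqrt{2\pi e})^s\le27^s$ integer points, by comparing volumes with the unit cubes around them. Hence $|\mathcal T_r|\le(e^d27^s)^2\le e^{9d}$. At most $m\le e^\ell$ values of $r$ can occur in the loop. For each such $r$ and each $t\in\mathcal T_r$, the vector $u=\Gamma t/\|\Gamma t\|_2$ satisfies $\|u-x\|_2\le2\|t-t^*\|\le r$. We require the event of Lemma~\ref{lem:pass} for all these pairs $(r,t)$.

Under the hypothesis of (b), consider the pairs with $\max(\kappa,\omega)\le r\le\rho_m/2$. Each has a scale $\rho\in[\kappa,\rho_m]$. Fix a slab partition satisfying \eqref{cond} at that scale, and require also the event of Lemma~\ref{lem:witness} for its witness. For $C_2$ large, \eqref{cond} gives
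\[
mJ_\cR(\rho)/8\ge16\lambda\big(4\ell^2|\cR|+\Delta\big),
\]
so this event fails with probability at most $e^{-11\Delta}$. An interval of ranks is a union of at most $2\ell$ maximal dyadic intervals. Halving first in $U$ and then in $y$ therefore refines $\cR$, on the sample, by a dyadic partition with at most $4\ell^2|\cR|$ cells. Its subspace contains the witness. By Lemma~\ref{lem:pass}(ii), the test is passed for all these pairs.

All the events required for the loop hold together, except with probability $4e^{9d+\ell-11\Delta}\le e^{-D}$.

\emph{Induction.} Suppose that $t\in\mathcal T_r$ and the test is passed. By Lemmas~\ref{lem:pass}(i) and~\ref{lem:sep}, \textsc{Separate} returns a point within $r/12$ of $t^*/c$. Also $\|t^*/c-t^*\|\le r^2/c\le r/12$, and rounding adds at most $r/24$. The total is below $r/4$, so the new iterate lies in $\mathcal T_{r/2}$. Since $r$ never increases, (a) follows. Under the hypothesis of (b), the loop cannot end while $r\ge\max(\kappa,\omega)$, and (b) follows.
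\end{proof}

\subsection{From witnesses to the profile}

By the Cauchy--Schwarz inequality, every square-integrable $f(y,U)$ satisfies
\begin{equation}\label{test}
\big(\E fW\big)^2\le J(\rho)\,\E f^2 .
\end{equation}
Taking $f=y$ gives $J(\rho)\ge\rho^2/\Lambda$.

Fix $\rho\in(0,1)$ and put $h=\rho/\sqrt{1-\rho^2}$. The density of $(y,U)$ with respect to the product of its marginals is
\[
L_y(u)=\E[k(Z,u)\mid y],\qquad
k(\theta,u)=\frac{\varphi\big((\theta-\sqrt{1-\rho^2}\,u)/\rho\big)}{\rho\,\varphi(\theta)}=k(u,\theta).
\]
The function $L_y\varphi$ is a Gaussian convolution, so $L_y$ is positive and smooth. Shifting $u$ in the kernel gives, for real $b$,
\begin{equation}\label{shift}
\E[e^{bW}\mid y,U=u]=e^{b^2/2}\,\frac{L_y(u+bh)}{L_y(u)},\qquad \E[W\mid y,U=u]=h\,\frac{L_y'(u)}{L_y(u)} .
\end{equation}
Let $\E_y$ denote integration against the marginal law of $y$. For every $u$ we have $\E_yL_y(u)=1$, and Jensen's inequality gives the first of the relations
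\begin{equation}\label{fisher}
\E_y\frac{h^2L_y'(u)^2}{L_y(u)}\le1,\qquad J(\rho)=\E_y\int\frac{h^2L_y'^{\,2}}{L_y}\,\varphi .
\end{equation}
The function $\chi_\rho$ of \eqref{chi} is a witness, with strength
\[
\widetilde J(\rho)=\E\,\frac{(\E[W\mid y,U])^2}{\E[\cosh W\mid y,U]} .
\]

\begin{lemma}\label{lem:sun}
For every link and every $\rho\le1/8$,
\[
J(\rho)\le810\,\widetilde J(\rho)+40e^{-1/(9\rho^2)} .
\]
Hence there is an absolute constant $c_0\in(0,1/8]$ such that $\widetilde J(\rho)\ge J(\rho)/900$ for all $\rho\le\rho_\Lambda:=c_0/\sqrt{\log(e\Lambda)}$.
\end{lemma}

\begin{proof}
By \eqref{fisher}, $\E_y|L_y'(u)|\le1/h$, so $\E_y\max_{[k,k+1]}L_y\le1+1/h$ for every integer $k$. Summing with weights $(1+k^2)^{-1}$ shows that $L=L_y$ grows at most quadratically for almost every $y$. For such $y$, define the envelope
\[
M(u)=\max_vL(v)e^{-|u-v|/h}\ge L(u).
\]
Its logarithm is $(1/h)$-Lipschitz. By \eqref{shift}, $\E[\cosh W\mid y,U]\le e^{3/2}M/L\le5M/L$. Therefore
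\[
\mathcal E:=\E_y\int\frac{h^2L'^{\,2}}{M}\,\varphi\le5\widetilde J(\rho).
\]
Since $(\E[W\mid y,U])^2\le2\E[\cosh W\mid y,U]$, we also have $h^2L'^{\,2}/L\le10M$. Splitting the integral in \eqref{fisher} according to whether $L\ge M/2$ gives
\begin{equation}\label{split}
J(\rho)\le2\mathcal E+10\,\E_y\int_{\{L<M/2\}}M\varphi .
\end{equation}

Let $T=1/(2h)$. Let $\bar\varphi$ equal $\varphi$ on $[-T,T]$ and $\varphi(T)e^{-T(|u|-T)}$ elsewhere. Then $\bar\varphi\ge\varphi$, and $\log\bar\varphi$ is $1/(2h)$-Lipschitz.

A maximizer $v$ in the definition of $M(u)$ satisfies $L(v)=M(v)$. It follows that on each component of the open set $\{L<M\}$, the function $M(u)$ is the maximum of $L(a)e^{-|u-a|/h}$ over the finite endpoints $a$ of that component. So $\{L<M\}$ is a countable disjoint union of intervals $I$, each with an endpoint $a$ such that $M(u)=L(a)e^{-|u-a|/h}$ on $I$. For such an interval,
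\[
\int_IM\bar\varphi\le2hL(a)\bar\varphi(a),\qquad \int_I\frac M{\bar\varphi}\le\frac{2hL(a)}{\bar\varphi(a)} .
\]
If $I$ meets $\{L<M/2\}$, then $L$ falls below $L(a)/2$ on $I$. Consequently
\[
\frac{L(a)^2}4\le\Big(\int_I|L'|\Big)^2\le\frac{2hL(a)}{\bar\varphi(a)}\int_I\frac{L'^{\,2}}M\,\bar\varphi,
\qquad\text{and so}\qquad
\int_IM\bar\varphi\le16\int_I\frac{h^2L'^{\,2}}M\,\bar\varphi .
\]
Sum over these intervals, average over $y$, and use \eqref{fisher} for $|u|>T$:
\[
\E_y\int_{\{L<M/2\}}M\varphi\le16\mathcal E+16\int_{|u|>T}\bar\varphi=16\mathcal E+\frac{32\varphi(T)}T\le16\mathcal E+4e^{-1/(9\rho^2)} .
\]
With \eqref{split}, this proves the first claim. If $c_0$ is small and $\rho\le\rho_\Lambda$, then $40e^{-1/(9\rho^2)}\le\rho^2/(10\Lambda)\le J(\rho)/10$, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The term $C\Lambda\log(e\Lambda)D$ ensures that $\rho_m\le\rho_\Lambda$. The number $\widetilde J(\rho)$ is the maximum of $2\E(fW)-\E(f^2\cosh W)$ over functions $f(y,U)$, and $J_\cR(\rho)$ is the maximum over those that are constant on the cells of $\cR$. Step functions on finite grids are dense in $L^2$ of any finite Borel measure on the plane. Hence $\sup_\cR J_\cR(\rho)=\widetilde J(\rho)$. By Lemma~\ref{lem:sun}, each $\rho\in[\kappa,\rho_\Lambda]$ has a slab partition with $J_\cR(\rho)>J_*(\kappa)/1000$.

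For fixed $\cR$, the function $J_\cR$ is continuous. To see this, realize all scales as $U=\sqrt{1-\rho^2}\,Z+\rho\xi$ and $W=\rho Z-\sqrt{1-\rho^2}\,\xi$, with $\xi$ standard normal and independent of $(Z,y)$. Then use dominated convergence, the absence of atoms in $U$, and the continuity of $a^2/b$ on $\{|a|\le b\}$.

By compactness, finitely many partitions serve all $\rho\in[\kappa,\rho_\Lambda]$. Let $K$ bound their numbers of cells; it depends only on the link and $\kappa$. Choose $m_0$ so that $mJ_*(\kappa)\ge2000C_2K\log^2m$ for all $m\ge m_0$. Then \eqref{cond} holds when $C\ge2000C_2$, and Theorem~\ref{thm:oracle}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
The list satisfies \eqref{kraft}, and again $\rho_m\le\rho_\Lambda$. In the proof of Theorem~\ref{thm:oracle}, only the choice of witness changes. Given a scale $\rho\in[r,\sqrt3\,r]$, choose $\rho_k\le\rho<\rho_k+r/m$, and let $\chi=\chi_{\rho_k}$. Its strength at scale $\rho_k$ is $j\ge J_*(\kappa)/900$, by Lemma~\ref{lem:sun}.

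Keep $\chi$ fixed, and let $\Theta(\rho)$ be the value of $\E e^{-X}$ at scale $\rho$. With $b=(\theta-\sqrt{1-\rho^2}\,u)/\rho$,
\[
\Theta(\rho)=\iint\E_e\big[e^{-\chi b/4+\chi^2/32}\big]\,\rho^{-1}\varphi(b)\varphi(u)\,d\theta\,du,\qquad \chi=\chi(g(\theta,e),u).
\]
Here $|\chi|\le1$ and $\partial_\rho b=u/\sqrt{1-\rho^2}-b/\rho$. Differentiating under the integral gives $|\Theta'(\rho)|\le c_1/\rho$ for $\rho\le1/8$, with $c_1$ absolute. So $\Theta(\rho)\le1-j/8+c_1/m$. The proof of Lemma~\ref{lem:witness} then gives $\|P_SW\|_2^2\ge mj/8$ for the $k$th line $S$, except with probability $e^{c_1-mj/16}$. For $C$ large, this probability is at most $e^{-11\Delta}$, and $mj/8\ge16\lambda(\ell+\Delta)$. The rest of the proof is unchanged.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For integers $k<N$, there are at least $(N/4k)^{k/2}$ subsets of size $k$ of an $N$-element set whose pairwise intersections are smaller than $k/2$ \cite[Lemma 10.12]{FR}. Take $k=s-1$ and the ground set $\{2,\dots,n\}$. The normalized indicators $v_1,\dots,v_M$ are more than $1$ apart. Moreover $M\ge2$ and $\log M\ge\frac s4\log\frac n{4s}\ge d/12$.

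Let $v_0$ be the first coordinate vector. Put $z=0$ and $w=\sqrt{1-4\kappa^2}\,v_0+2\kappa v_\iota$, with $\iota$ uniform on $\{1,\dots,M\}$. These signals are more than $2\kappa$ apart, so the estimator identifies $\iota$ with probability at least $0.9$. By Fano's inequality, the data carry at least $0.9\log M-0.33\ge0.4\log M\ge d/30$ nats about $\iota$.

Let $U'=\langle a_1,\Phi v_0\rangle$. The law of $y_1$ given $U'$ does not depend on $\iota$. Mutual information is at most the average divergence from any fixed reference law. Using this conditional law as the reference for each sample gives
\begin{equation}\label{fano}
m\,I\big(\langle a_1,x\rangle;y_1\mid U'\big)\ge d/30 ,
\end{equation}
where $x$ is any one of the $M$ signals.

Now let $(y,U)$ have the law at scale $\rho$. Suppose that $U=\sqrt{1-b^2}\,U'+bW'$, with $U',W'$ independent standard normals, and that $y$ depends on them only through $U$. The Gaussian logarithmic Sobolev inequality \cite{Gro} states that $\operatorname{Ent}f\le\frac12\E(f'^{\,2}/f)$ for positive smooth $f$, where $\operatorname{Ent}f=\E f\log f-\E f\log\E f$. Applying it in $W'$ and using \eqref{fisher},
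\begin{equation}\label{lsi}
I(U;y\mid U')=\E_y\E_{U'}\operatorname{Ent}_{W'}L_y\big(\sqrt{1-b^2}\,U'+bW'\big)\le\frac{b^2}{2h^2}J(\rho)\le\frac{b^2}{2\rho^2}J(\rho).
\end{equation}

If $\omega=\kappa$, then $(y_1,\langle a_1,x\rangle)$ has the law at scale $\kappa$, and $b=2\kappa$. The information in \eqref{fano} is then at most $2J(\kappa)$, which proves (a).

If $\omega=0$, form a Gaussian Markov chain $U'=U^{(0)},U^{(1)},\dots$ converging to $Z$, in which $U^{(k)}$ is at scale $2^{1-k}\kappa$. The step from $U^{(k)}$ to $U^{(k+1)}$ has $b\le2^{1-k}\kappa$. Since $Z$ is a function of the chain, the chain rule, the Markov property and \eqref{lsi} give
\[
I(Z;y\mid U')\le\sum_{k\ge0}I\big(U^{(k+1)};y\mid U^{(k)}\big)\le2\sum_{k\ge0}J(2^{-k}\kappa).
\]
This proves (b).
\end{proof}

\subsection{Proofs of the corollaries}

Let $\pi(\theta)=\P\{g(\theta,e)\le y_0\}$ have coefficients $\pi_k$ in the orthonormal Hermite basis $(h_k)$. Put $v=\rho^2$ and $f(U)=\E[W\pi(Z)\mid U]$. We have $\E[h_k(Z)\mid U]=(1-v)^{k/2}h_k(U)$ and $h_k'=\sqrt k\,h_{k-1}$. Gaussian integration by parts then gives
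\begin{equation}\label{herm}
F(v):=\E\Var(\pi(Z)\mid U)=\sum_k\big(1-(1-v)^k\big)\pi_k^2,\qquad \E f^2=v\sum_kk(1-v)^{k-1}\pi_k^2=vF'(v).
\end{equation}
Since $\binom k2v^2(1-v)^{k-2}\le1-(1-v)^k$, we also have
\begin{equation}\label{herm2}
\E f'^{\,2}=v\sum_kk(k-1)(1-v)^{k-1}\pi_k^2\le2F(v)/v .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
The function $y-\mu\sqrt{1-\rho^2}\,U$ has inner product $\mu\rho$ with $W$ and second moment $\eta^2-\mu^2(1-\rho^2)$. So \eqref{test} gives $1/J(\rho)\le1+(\Lambda-1)/\rho^2$, and the first claim follows.

Suppose that the link is noiseless. As $\mu\ne0$, we can choose $y_0$ so that $\pi$ is an indicator that is not almost everywhere constant. Then $\sum_kk\pi_k^2=\infty$, because otherwise $\pi$ would have a locally square-integrable derivative and hence a continuous version. Applying \eqref{test} to $f(U)\mathbf 1\{y\le y_0\}$ gives $J(\rho)\ge\E f^2$. So $J(\rho)/\rho^2\to\infty$ by \eqref{herm}. Together with $J(\rho)\ge\rho^2/\Lambda$, this gives $J_*(\kappa)/\kappa^2\to\infty$.
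\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jump}]
Let $\pi$ have limits $\pi_-\ne\pi_+$ at $\theta_0$. The set $R=\{y\le y_0,\ |\sqrt{1-\rho^2}\,U-\theta_0|\le\rho\}$ is a cell of a slab partition with four cells. We have $\E[\cosh(W)\mathbf 1_R]\le2\rho$ for $\rho\le1/8$. Substituting $\sqrt{1-\rho^2}\,U=\theta_0+\rho b$ and using dominated convergence,
\[
\rho^{-1}\E[W\mathbf 1_R]\longrightarrow\varphi(\theta_0)(\pi_+-\pi_-)\int_{-1}^1\varphi(b)\,db\ne0\qquad(\rho\to0).
\]
So $J_\cR(\rho)\ge c_g\rho$ for all $\rho$ below some $\rho_g>0$. For $C_g$ large we have $\rho_m\le\min(\rho_g,1/8)$, and \eqref{cond} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rough}]
Take $y_0=0$. Since $g$ is bounded, $\pi$ is a bi-Lipschitz function of $g$, so $F(v)\asymp v^{\alpha/2}$ for small $v$. The function $F$ is concave. For a large constant $N$ and small $v$, it follows that $vF'(v)\ge(F(Nv)-F(v))/N\ge c_gv^{\alpha/2}$. By \eqref{herm} and \eqref{herm2},
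\[
\E f^2\ge c_g\rho^\alpha,\qquad \E f'^{\,2}\le C_g\rho^{\alpha-2}.
\]

Let $T=3\sqrt{\log(1/\rho)}$. Cut $[-T,T]$ into $\lceil2T/(b\rho)\rceil$ equal intervals $I$, where $b>0$ is a small constant, and add the two outer rays. Cut each slab at $y=0$. For small $\rho$, the density $\varphi$ varies by a factor at most $2$ on each $I$. Hence $\Var(f\mid U\in I)\le2b^2\rho^2\,\E[f'^{\,2}\mid U\in I]$. Also $|f|\le1$ and $\P\{|U|>T\}\le2\rho^4$. Keeping only the cells with $y\le0$, and using $\E\cosh W=e^{1/2}$,
\[
e^{1/2}J_\cR(\rho)\ge\sum_I\P\{U\in I\}\,\big(\E[f\mid U\in I]\big)^2\ge\E f^2-2b^2\rho^2\,\E f'^{\,2}-2\rho^4\ge\tfrac12c_g\rho^\alpha
\]
for small $b$ and $\rho$. The assumed bound on $m$ forces $\kappa\ge1/m$, so $|\cR|\le C_g\kappa^{-1}\log m$ for $\rho\ge\kappa$. It also makes $\rho_m$ as small as needed. Thus \eqref{cond} holds.

For the lower bound, the capacity bound for the Gaussian channel gives $I(Z;y\mid U)\le\E\Var(g(Z)\mid U)/(2\tau^2)\le C_g\rho^\alpha$. Insert this into \eqref{fano} with $\rho=2\kappa$.
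\end{proof}

\section{Conclusion}\label{sec:con}

In high dimensions, the sample complexity of stable demixing from Gaussian measurements is determined by the profile of the link, and one fast algorithm attains it without knowing the link. Three questions remain open here. We have not found the optimal size of the additive term $m_0$, which can dominate when $d$ is small compared with $1/\kappa$. Our initialization needs $\mu\ne0$, which excludes even links. Finally, the rotation step relies on Gaussian rows, and we do not know its analogue for structured measurements.

\end{document}
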